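# Convex Regression in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a convex function to $n$ points in $\mathbb R^d$ is a quadratic program with $n^2$ constraints. For the Lasso-penalized problem, Siahkamari et al. (2022) showed that ADMM reaches additive error $\epsilon$ in $O(n^3d^{1.5}/\epsilon)$ operations, provided that $n\ge d$ and the penalty weight satisfies $\lambda\ge 3/\sqrt{2nd}$. In this paper we give a randomized algorithm that reaches *relative* error $\epsilon$ in $\tilde O((n^2d^2+nd^{3.5})/\sqrt\epsilon)$ operations for every $\lambda>0$. The bound falls by another factor $d$ unless $\lambda$ is small. It also improves on general-purpose linear programming solvers whenever $\epsilon\gg1/n$. Our approach splits each residual into two one-sided parts, which turns the problem into a finite sum whose terms have cheap proximal maps. We further show that the exponent of $n$ is optimal for computing the fitted values, already at accuracy $10^{-4}$, under the Orthogonal Vectors hypothesis.

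## 1 Introduction

Many learning problems ask for a convex function that explains the data. Examples include production and utility curves, and the generators of Bregman divergences. The basic problem of this kind is *convex regression*. Given predictors $x_i\in\mathbb R^d$ and responses $y_i\in\mathbb R$, we minimize

$$F(f)\triangleq\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|,\qquad \|f\|\triangleq\sum_{l=1}^d\ \sup_{x}\sup_{v\in\partial f(x)}|v_l|, \tag{1}$$

over convex $f:\mathbb R^d\to\mathbb R$. We write $F^*$ for the minimum.

Problem (1) has a finite formulation with one constraint for each pair of observations, so a pass over the constraints costs $O(n^2d)$. The main theorem of Siahkamari et al. (2022) bounds the number of passes made by ADMM by $O(n\sqrt d/\epsilon)$.

Our goal is a number of passes that depends only logarithmically on $n$ and $\lambda$. The key step is to give the positive and negative parts of each residual separate variables. The $i$th affine piece of the estimator then interacts with the others only through a shared vector of $n+d$ upper bounds, and the objective is strongly convex in $n$ of them. We update one randomly chosen piece at a time with an accelerated splitting method.

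**Table 1.** Operation counts for (1) with $n\ge d$ and $M\triangleq\max_iy_i-\min_iy_i$.

| Method | Operations | Range of $\lambda$ |
|---|---|---|
| ADMM (Siahkamari et al., 2022) | $O((n^3d^{1.5}+n^2d^{2.5}+nd^3)/\epsilon)$ | $\lambda\ge3/\sqrt{2nd}$ |
| Linear programming (Section 1.1) | $\tilde O(n^{2.5}d^{2.5})$ | all |
| This paper | $\tilde O((n^2d^2+nd^{3.5})/\sqrt\epsilon)$ | all |
| This paper | $\tilde O((n^2d+nd^{2.5})/\sqrt\epsilon)$ | $\lambda\ge\min\{\sqrt{d/(n\epsilon)},\,Md/(n\epsilon)\}$ |

For $d\le n^{2/3}$, the gain over the ADMM bound is at least $n/\sqrt{d\epsilon}$, up to logarithms. Section 3 extends the solver to Lipschitz-constrained regression, and Section 4 gives the lower bound.

**Notation.** We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. Inequalities and these operations act on vectors coordinatewise. For vectors, $\|\cdot\|$ is the Euclidean norm. With $\delta$ the failure probability, a quantity is *polynomially bounded* if it is at most a fixed polynomial in $n,1/\lambda,1/\epsilon,1/\delta$. The notation $\tilde O$ hides powers of the logarithms of these parameters. Our upper bounds count arithmetic operations on real numbers.

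### 1.1 Connections to Existing Methods

The closest work is Siahkamari et al. (2022), whose objective and normalization we keep. They improve on an $O(n^5d^2/\epsilon)$ interior point bound that they attribute to Balázs (2016). Other solvers use dual smoothing (Aybat & Wang, 2016), augmented Lagrangians (Mazumder et al., 2019; Lin et al., 2022), or active sets with a ridge penalty on the slopes (Chen & Mazumder, 2020). To our knowledge, none has a nearly quadratic worst-case guarantee for (1). Senapati & Blanchet (2026) keep only nearest-neighbor constraints. Their guarantee concerns statistical risk under a uniform random design, whereas ours concerns optimization error on arbitrary data.

General-purpose solvers give a stronger baseline in $n$ than ADMM. After a polyhedral approximation of the squared loss (Ben-Tal & Nemirovski, 2001), problem (1) is a linear program with $D=\tilde O(nd)$ variables and $\tilde O(n^2d)$ nonzeros. The $\tilde O((\mathrm{nnz}+D^2)\sqrt D)$ method of Lee & Sidford (2015) then costs $\tilde O((nd)^{2.5})$. Our bound is smaller by a factor of at least $\sqrt{n\epsilon}$, and at least $\sqrt{nd\epsilon}$ when $d\le n^{2/3}$. At very high accuracy, linear programming remains preferable.

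We use several known tools. The splitting method is Point-SAGA (Defazio, 2016; Condat & Richtárik, 2024). Running an accelerated finite-sum method on Moreau envelopes follows Woodworth & Srebro (2016). Our subproblem solver combines piecewise linear approximation, in the spirit of Hochbaum & Shanthikumar (1990), with the $\ell_1$ regression algorithm of van den Brand et al. (2021). For fixed slopes, our reformulation resembles the dual of optimal transport with quadratically relaxed marginals (Blondel et al., 2018). Backurs et al. (2017) proved fine-grained lower bounds for other risk minimization problems at high accuracy.

## 2 Convex Regression with a Lasso Penalty

As in Siahkamari et al. (2022), we assume

$$n\ge d,\qquad \max_{i,l}|x_{i,l}|\le1,\qquad \sigma^2\triangleq\mathrm{Var}(\{y_i\}_{i=1}^n)\le1. \tag{2}$$

Thus $F^*\le1$ and $M\le2\sqrt n$. Define $r_{ij}(a)\triangleq y_i-y_j+\langle a,x_j-x_i\rangle$ and consider

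$$\min_{p,q,a,L}\ \frac{\|p\|^2+\|q\|^2}{n}+\lambda\sum_{l=1}^dL_l\qquad\text{s.t.}\quad r_{ij}(a_i)\le p_i+q_j,\quad |a_{i,l}|\le L_l, \tag{3}$$

where $i,j\in[n]$ and $l\in[d]$. A feasible point defines the estimator

$$\hat f(x)\triangleq\max_i\ \big(y_i-p_i+\langle a_i,x-x_i\rangle\big). \tag{4}$$

**Proposition 1.** *Program (3) has optimal value $F^*$. At every feasible point, $F(\hat f)$ is at most the objective of (3).*

*Proof.* The $j$th piece gives $\hat f(x_j)\ge y_j-p_j$, and the constraints give $\hat f(x_j)\le y_j+q_j$. Hence $(\hat f(x_j)-y_j)^2\le p_j^2+q_j^2$. Also $\|\hat f\|\le\sum_lL_l$.

Conversely, given a convex $f$ with $\|f\|<\infty$, take $p_i=(f(x_i)-y_i)^-$, $q_i=(f(x_i)-y_i)^+$ and $a_i\in\partial f(x_i)$. Let $L_l$ be the $l$th summand of $\|f\|$. Then $y_i-p_i+\langle a_i,x_j-x_i\rangle\le f(x_j)\le y_j+q_j$, so this point is feasible. Its objective is $F(f)$. ∎

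### 2.1 Optimization

We minimize a smoothed form of (3). Given a guess $U$ for $F^*$, set

$$\eta=\frac{\epsilon}{40},\qquad \kappa=\frac{\eta\lambda^2}{U},\qquad s^2=d\min\Big\{1,\frac{\lambda M}{U}\Big\}. \tag{5}$$

Collect the shared variables in $z=(q,sL)\in\mathbb R^{n+d}$. For $p\in\mathbb R$ and $a\in\mathbb R^d$, let

$$c_i(p,a)\triangleq\big(r_{i1}(a)-p,\dots,r_{in}(a)-p,\ s|a_1|,\dots,s|a_d|\big).$$

The constraints of (3) say that $c_i(p_i,a_i)\le z$ for every *row* $i$. Define

$$\phi_i(z)\triangleq\min_{p,a}\ p^2+\frac1\eta\big\|(c_i(p,a)-z)^+\big\|^2,\qquad R(z)\triangleq\frac{\|q\|^2}{n}+\lambda\sum_lL_l+\kappa\|L\|^2.$$

The smoothed problem is to minimize, without constraints,

$$G\triangleq\frac1n\sum_{i=1}^nG_i,\qquad G_i\triangleq\phi_i+R. \tag{6}$$

We store a dual vector $g_i$ for each row, together with their mean $\bar g$. An iteration draws $i$ uniformly, forms $u=z+\gamma(g_i-\bar g)$, and replaces $z$ by

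$$\mathrm{prox}_{\gamma G_i}(u)\triangleq\arg\min_{z}\ G_i(z)+\frac1{2\gamma}\|z-u\|^2.$$

We compute this point in two blocks.

#### 2.1.1 Row block $\{p_i,a_i\}$

Up to a constant, $R(z)+\|z-u\|^2/(2\gamma)$ equals $\sum_k\omega_k(z_k-v_k)^2$, where

$$\omega_k=\frac1n+\frac1{2\gamma},\quad v_k=\frac{u_k}{2\gamma\omega_k}\quad(k\le n),\qquad \omega_k=\frac{\kappa}{s^2}+\frac1{2\gamma},\quad v_k=\frac{u_k-\gamma\lambda/s}{2\gamma\omega_k}\quad(k>n).$$

Minimizing over $z$ coordinatewise leaves a *row problem* in only $d+1$ variables,

$$\min_{p,a}\ p^2+\sum_{k=1}^{n+d}w_k\big((c_{i,k}(p,a)-v_k)^+\big)^2, \tag{7}$$

with $w_k=(\eta+1/\omega_k)^{-1}$.

#### 2.1.2 Shared block $\{q,L\}$

Given $(p,a)$, the minimizing $z$ is

$$z_k=v_k+\frac{(c_{i,k}(p,a)-v_k)^+}{1+\eta\omega_k}. \tag{8}$$

The proximal objective is $1/\gamma$-strongly convex. Solving (7) to additive error $\xi$ therefore puts (8) within $\sqrt{2\gamma\xi}$ of the exact proximal point.

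We also use a *frozen* version, in which $L$ is fixed and only $q$ varies. There $z_k=v_k=sL_{k-n}$ and $w_k=1/\eta$ for $k>n$.

#### 2.1.3 Dual variables

We set $g_i\leftarrow(u-z)/\gamma$, using the new $z$, and update $\bar g$. This takes $O(n)$ operations.

#### 2.1.4 Algorithms

The objective has little curvature in $L$. If $\lambda$ is small, it is cheaper to search over these $d$ coordinates by cutting planes. The choice is governed by

$$K\triangleq\min\Bigg\{d,\ 1+\sqrt{\frac{d\min\{1,\lambda M\}}{n\lambda^2\epsilon}}\Bigg\}. \tag{9}$$

The step size is given in Theorem 1. Iteration counts and tolerances are set in Appendix A.3.

> **Algorithm 1: Row iteration**
>
> 1. Set $z$, $\bar g$ and all $g_i$ to zero.
> 2. Repeat $T$ times: draw $i\in[n]$ uniformly, set $u=z+\gamma(g_i-\bar g)$, solve (7), update $z$ by (8), and update $g_i$ and $\bar g$.
> 3. Return $z$.

> **Algorithm 2: Convex regression**
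>
> 1. If $\lambda\ge2\sigma$, return the constant function $\frac1n\sum_iy_i$.
> 2. For each $U\in\{1,\frac12,\frac14,\dots\}$ with $U\ge\lambda^2/4$:
>    - **Minimize.** If $K<d$, minimize $G$ by Algorithm 1. Otherwise run Vaidya's cutting plane method on $L$, answering its queries with the frozen version of Algorithm 1. Call the result $(q,L)$.
>    - **Round.** Replace $L$ by $L^+$. For each $i$, solve (7) to error $\eta U$ with $v=(q,sL)$, $w_k=1/\eta$ for $k\le n$, and $w_k=d/(\eta s^2)$ for $k>n$. Clip the slope to $[-L,L]$ to get $a_i$, and set $p_i=\max_j(r_{ij}(a_i)-q_j)^+$.
> 3. Among these feasible points of (3), take the one with the least objective. Return (4) and its values at $x_1,\dots,x_n$.

### 2.2 Analysis

Errors come from stopping the iteration, from solving row problems inexactly, and from smoothing. The first two are covered by the convergence theorem for Point-SAGA, which we state in a form that allows inexact steps.

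**Theorem 1** (after Defazio, 2016, and Condat & Richtárik, 2024). *Let $G_1,\dots,G_n$ be $\mu$-strongly convex with $\Lambda$-Lipschitz gradients, where $\Lambda\ge n\mu$, and let $z^\circ$ minimize their sum. Set $N=\sqrt{n\Lambda/\mu}$ and $\gamma=1/(\mu N)$, and define*

$$\Psi\triangleq\Big(1+\frac1N\Big)\|z-z^\circ\|^2+\Big(1+\frac nN\Big)\gamma^2\sum_i\|g_i-\nabla G_i(z^\circ)\|^2.$$

*If every proximal point is computed to within distance $\zeta$, then after $T$ iterations*

$$(\mathbb E\Psi_T)^{1/2}\le e^{-T/(4N)}\,\Psi_0^{1/2}+8N\zeta.$$

Appendix A.1 contains a proof. We now state our main result.

**Theorem 2.** *Assume (2), and let $\lambda>0$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 returns a maximum $\hat f$ of at most $n$ affine functions, together with its fitted values, such that*

$$F(\hat f)\le(1+\epsilon)F^*\le F^*+\epsilon.$$

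*It solves $\tilde O(Kn/\sqrt\epsilon)$ row problems and uses*

$$\tilde O\big(K(n^2d+nd^{2.5})/\sqrt\epsilon\big)$$

*operations in total.*

**Corollary 1.** *The cost is $\tilde O((n^2d^2+nd^{3.5})/\sqrt\epsilon)$ for every $\lambda>0$. It is $\tilde O((n^2d+nd^{2.5})/\sqrt\epsilon)$ if $\lambda\ge\min\{\sqrt{d/(n\epsilon)},Md/(n\epsilon)\}$. This condition covers the whole range $\lambda\ge3/\sqrt{2nd}$ once $n\ge M^2d^3/\epsilon^2$.*

Indeed, $K\le d$ always, and $K\le2$ under the stated condition.

The difficulty in Theorem 2 is that the smoothed solution may violate all $n^2$ constraints, while the smoothing parameter $\eta$ must not shrink with $n$. In (3), raising the single variable $p_i$ repairs all the pairwise constraints of row $i$ and affects no other row. This repair costs only a factor $1+\eta$. The full proof is in Appendix A.3.

## 3 Lipschitz-Constrained Convex Regression

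Another common estimator drops the penalty and prescribes bounds $L\in\mathbb R_+^d$ on the partial subderivatives. No search over $L$ is then needed.

**Corollary 2.** *Under (2), the mean squared error over this class can be minimized to additive error $\epsilon$, with probability $1-\delta$, in $\tilde O((n^2d+nd^{2.5})/\sqrt\epsilon)$ operations. The hidden logarithms involve $1+\|L\|_\infty$ in place of $1/\lambda$.*

The proof is at the end of Appendix A.3.

## 4 A Quadratic Lower Bound

In the Orthogonal Vectors (OV) problem, we are given lists $\mathcal A,\mathcal B$ of $m$ vectors in $\{0,1\}^d$. We must decide whether $\langle\alpha,\beta\rangle=0$ for some $\alpha\in\mathcal A$ and $\beta\in\mathcal B$. The OV hypothesis states that no randomized algorithm does this in time $m^{2-c}\mathrm{poly}(d)$ for any $c>0$. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

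**Theorem 3.** *Let $0<c\le1/2$. Suppose an algorithm runs in time $n^{2-c}\mathrm{poly}(d,1/\lambda)$ on inputs satisfying (2) and $\lambda\ge3/\sqrt{2nd}$. Suppose that with probability at least $2/3$ it returns numbers $\hat y_1,\dots,\hat y_n$ for which some convex $f$ satisfies*

$$F(f)\le F^*+10^{-4},\qquad \max_i|\hat y_i-f(x_i)|\le1/20.$$

*Then OV has a randomized algorithm with running time $m^{2-c}\mathrm{poly}(d,\log m)$.*

Under the OV hypothesis, the exponent of $n$ in Theorem 2 is therefore optimal among bounds that are polynomial in $d$. Theorem 3 applies to any solver that returns a feasible point of the usual quadratic program, whose variables include the fitted values. It does not cover algorithms that describe $f$ without evaluating it on the data. The proof is in Appendix A.4.

## 5 Conclusion

We reduced the cost of Lasso-penalized convex regression from cubic to nearly quadratic in $n$, and from $1/\epsilon$ to $1/\sqrt\epsilon$. The guarantee is relative and holds for every penalty weight. The exponent of $n$ is conditionally optimal, but we do not know whether the dependence on $d$ and $\epsilon$ is. Our results are theoretical. Unlike ADMM, the algorithm is randomized and sequential, its row updates have no closed form, and we have not implemented it.

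## Appendix A: Derivations

### A.1 Point-SAGA Convergence

We prove Theorem 1. Put $\Delta_i=g_i-\nabla G_i(z^\circ)$. The mean $\bar\Delta$ of these vectors equals $\bar g$.

First consider an exact step on row $i$, and mark new values with primes. Then $g_i'=\nabla G_i(z')$, and

$$(z'-z^\circ)+\gamma\Delta_i'=(z-z^\circ)+\gamma(\Delta_i-\bar\Delta).$$

Adding the strong monotonicity and cocoercivity inequalities gives

$$2\langle z'-z^\circ,\Delta_i'\rangle\ge\mu\|z'-z^\circ\|^2+\|\Delta_i'\|^2/\Lambda.$$

Since $\gamma\mu=1/N$ and $1/(\gamma\Lambda)=n/N$, we obtain

$$\Big(1+\frac1N\Big)\|z'-z^\circ\|^2+\Big(1+\frac nN\Big)\gamma^2\|\Delta_i'\|^2\le\|z-z^\circ+\gamma(\Delta_i-\bar\Delta)\|^2.$$

The average of the right side over $i$ is at most $\|z-z^\circ\|^2+\frac{\gamma^2}n\sum_j\|\Delta_j\|^2$. Each row is left untouched with probability $1-1/n$, and $N\ge n$. Hence

$$\mathbb E\Psi'\le\|z-z^\circ\|^2+\Big(1+\frac{n-1}N\Big)\gamma^2\sum_j\|\Delta_j\|^2\le\Big(1-\frac1{2N}\Big)\Psi.$$

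An inexact step moves each of $z'$ and $\gamma g_i'$ by at most $\zeta$, so it changes $\sqrt{\Psi'}$ by at most $2\zeta$. Minkowski's inequality gives

$$(\mathbb E\Psi_{t+1})^{1/2}\le\Big(1-\frac1{4N}\Big)(\mathbb E\Psi_t)^{1/2}+2\zeta.$$

Summing the geometric series proves the theorem. ∎

### A.2 Solving a Row Problem

**Lemma 1** (van den Brand et al., 2021, Theorem 1.2). *Given $A\in\mathbb R^{m\times k}$ and $b\in\mathbb R^m$ with entries bounded by $W$, one can compute with high probability a point minimizing $\|A\theta+b\|_1$ to additive error $\xi$. The time is $mk+k^{2.5}$, up to factors polylogarithmic in $m$, $W$ and $1/\xi$.*

Repeating the algorithm and keeping the best answer reduces its failure probability to any inverse polynomial, at logarithmic cost.

**Lemma 2.** *Suppose $w_k$, $1/w_k$, $|v_k|$, $s$, $1/s$ and $1/\xi$ are polynomially bounded. Then (7) can be solved to additive error $\xi$, with failure probability at most $\xi$, in $\tilde O(nd+d^{2.5})$ operations.*

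*Proof.* With $\theta=(p,a)$, the objective has the form $J(\theta)=\sum_{k=0}^{n+d}J_k(\langle b_k,\theta\rangle)$, where each $J_k$ is an explicit convex function of one variable. The inequality $J(\theta)\le J(0)$ bounds $|p|$ and every $|a_l|$. All minimizers therefore lie in a box $Q=[-B,B]^{d+1}$ with $B$ polynomially bounded.

*Halving the error.* Fix $\theta\in Q$ and a small $\tau\le1$, and put $t_k=\langle b_k,\theta\rangle$. Take the knots $t_k$ and $t_k\pm2^r\tau$ for $r=0,1,\dots$, stopping when they span the interval $\langle b_k,Q\rangle$. Let $\bar J_k$ interpolate $J_k$ linearly between the knots, and extend its end pieces. It is convex, and $\bar J\triangleq\sum_k\bar J_k(\langle b_k,\cdot\rangle)$ satisfies $\bar J\ge J$ on $Q$.

The functions $J_k$ have a polynomially bounded Lipschitz constant $\Gamma$ on these ranges, independent of $\tau$. For $t_k+t\in\langle b_k,Q\rangle$ we claim

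$$\bar J_k(t_k+t/2)\le\tfrac12\big(J_k(t_k)+J_k(t_k+t)\big)+\Gamma\tau.$$

If $|t|<\tau$, this follows from the Lipschitz bound. Otherwise $t_k+t/2$ lies between two consecutive knots that both belong to the segment from $t_k$ to $t_k+t$. At these knots $J_k$ is below its chord over the segment. Hence $\bar J_k$ is below that chord at $t_k+t/2$.

Apply the claim at the midpoint of $\theta$ and a minimizer of $J$. Any $\theta'$ that minimizes $\bar J$ over $Q$ to error $\tau$ then satisfies

$$J(\theta')-\min J\le\tfrac12\big(J(\theta)-\min J\big)+\big((n+d+1)\Gamma+1\big)\tau.$$

Starting from $\theta=0$, an inverse polynomial $\tau$ and $\tilde O(1)$ rounds give error $\xi$.

*Cost of a round.* A convex piecewise linear function of one variable is an affine function plus nonnegative multiples of the distances to its knots. So $\bar J$ is a constant, plus a linear term $\langle g,\theta\rangle$, plus $\tilde O(n)$ absolute values of affine functions. Replace the linear term by $\big|\langle g,\theta\rangle+B\|g\|_1\big|$, which changes it only by a constant on $Q$.

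Let $\Gamma'\ge1$ be a polynomially bounded $\ell_1$-Lipschitz constant of the result, and add $\Gamma'\sum_l(|\theta_l-B|+|\theta_l+B|)$. This term is a constant plus $2\Gamma'$ times the $\ell_1$ distance to $Q$. Clipping a point to $Q$ therefore does not increase the total.

We now have an $\ell_1$ regression problem with $\tilde O(n)$ rows, $d+1$ columns, full column rank and polynomially bounded entries. Solve it by Lemma 1 and clip the answer. ∎

### A.3 Proof of Theorem 2 (Computational Complexity)

We first dispose of large $\lambda$. We then show that $G$ can be minimized quickly, and finally that its minimizer can be rounded.

**Lemma 3.** *If $\lambda\ge2\sigma$, the mean response is an optimal estimator. Otherwise $\lambda\le M$ and $\lambda^2/4\le F^*\le1$.*

*Proof.* Since $|f(x_i)-f(0)|\le\|f\|$, the triangle inequality gives

$$F(f)\ge\big((\sigma-\|f\|)^+\big)^2+\lambda\|f\|.$$

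If $\lambda\ge2\sigma$, the right side is at least $\sigma^2$, which the mean attains. Otherwise it is at least $((\lambda/2-\|f\|)^+)^2+\lambda\|f\|\ge\lambda^2/4$, and $\lambda<2\sigma\le M$. ∎

From now on $\lambda<2\sigma$ and $\lambda^2/4\le U\le1$. The parameters in (5) and their reciprocals are polynomially bounded, and

$$\frac{\eta\lambda^2}{d\min\{1,\lambda M\}}\ \le\ \frac\kappa{s^2}=\frac{\eta\lambda^2}{d\min\{U,\lambda M\}}\ \le\ 1. \tag{10}$$

We write $G(q,L)$ for the value of $G$ at $z=(q,sL)$. Define

$$\rho_i(q,L)\triangleq\min_{|a|\le L^+}\max_j\,(r_{ij}(a)-q_j)^+,\qquad E(q,L)\triangleq\frac{\|q\|^2+\sum_i\rho_i^2}{n}+\lambda\sum_lL_l^+.$$

Thus $E$ is the best objective of (3) available at $(q,L^+)$. Clipping a slope from one box to another, and using $\|x_j-x_i\|_\infty\le2$, gives

$$|\rho_i(q,L)-\rho_i(q',L')|\le\|q-q'\|_\infty+2\|L-L'\|_1. \tag{11}$$

**Lemma 4.** *The function $\phi_i$ is convex with a $2/\eta$-Lipschitz gradient. For any $(p,a)$ attaining its defining minimum,*

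$$\nabla\phi_i(z)=-\frac2\eta(c_i(p,a)-z)^+.$$

*If $(p,a)$ has additive error $\xi$, this formula has error at most $2\sqrt{\xi/\eta}$.*

*Proof.* Let $\psi_i(z')=\min\{p^2:c_i(p,a)\le z'\}$. This function is convex. It equals $\rho_i^2$ when the last $d$ coordinates of $z'$ are nonnegative and is infinite otherwise, so it is closed and proper. We have

$$\phi_i(z)=\min_{z'}\ \psi_i(z')+\|z'-z\|^2/\eta.$$

Thus $\phi_i$ is a Moreau envelope, which gives convexity and smoothness. Its gradient is $\frac2\eta(z-z')$ at the minimizer $z'=z+(c_i(p,a)-z)^+$. By strong convexity, an error $\xi$ in the objective moves $z'$ by at most $\sqrt{\eta\xi}$. ∎

**Lemma 5** (Vaidya, 1996; see also Jiang et al., 2020). *Given a separation oracle for a convex set $\mathcal C\subseteq[-B,B]^d$, one can find a point of $\mathcal C$ or certify that $\mathcal C$ contains no ball of radius $r$. This takes $O(d\log(dB/r))$ queries and $O(d^3)$ further operations per query.*

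**Lemma 6.** *The minimizer $z^\circ$ of $G$ is polynomially bounded. For any inverse polynomial $\nu$, the minimization step finds a point within distance $\nu$ of $z^\circ$ with probability at least $1-\nu$. It uses $\tilde O(Kn/\sqrt\epsilon)$ row problems and $\tilde O(K(n^2d+nd^{2.5})/\sqrt\epsilon)$ operations.*

*Proof.* By Lemma 4 and (10), Theorem 1 applies with $\Lambda=4/\eta$ and $\mu=2\min\{1/n,\kappa/s^2\}$. Taking $(p,a)=(M,0)$ shows that $\phi_i(0)\le M^2$, so $\|\nabla\phi_i(0)\|\le2M/\sqrt\eta$. Strong convexity and smoothness now bound $z^\circ$, every $\nabla G_i(z^\circ)$, and $\Psi_0$ polynomially.

*Direct iteration.* By (10),

$$N=\sqrt{\frac{2n}\eta\max\Big\{n,\frac{s^2}\kappa\Big\}}=O\Bigg(\frac n{\sqrt\epsilon}\bigg(1+\sqrt{\frac{d\min\{1,\lambda M\}}{n\lambda^2\epsilon}}\bigg)\Bigg).$$

For the analysis, replace any failed call to the row solver by an exact solution. Choose $T=\tilde O(N)$ and an inverse polynomial $\zeta$ so that Theorem 1 gives $\mathbb E\Psi_T\le\nu^3/3$. Then $\|z-z^\circ\|\le\nu$ except with probability $\nu/3$.

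Theorem 1 also bounds every $\mathbb E\Psi_t$ polynomially. By Markov's inequality and a union bound, all iterates are polynomially bounded except with probability $\nu/3$. We abort a run that exceeds this bound. Lemma 2 then applies to every call, and we make the total probability of a failed call at most $\nu/3$. This settles the case $K<d$.

*Cutting planes.* Freeze $L$ at a polynomially bounded value. The same argument applies with $\mu=2/n$, so $N=O(n/\sqrt\epsilon)$. With $\tilde O(n/\sqrt\epsilon)$ row problems, we find $q(L)=\arg\min_qG(q,L)$ to any inverse polynomial distance.

Let $V(L)=G(q(L),L)$. This function is convex, and $\nabla V(L)=\nabla_LG(q(L),L)$. By smoothness and Lemma 4, another $n$ row problems give $V(L)$ and $\nabla V(L)$ to any inverse polynomial accuracy.

Fix an inverse polynomial $\xi$, and put $G^\circ=\min G$ and $\mathcal C=\{L:V(L)\le G^\circ+\xi\}$. By smoothness, $\mathcal C$ contains a ball of radius $r=\sqrt{2\xi/(\Lambda s^2)}$. By strong convexity, it lies in a box $[-B,B]^d$ with $B$ polynomially bounded.

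Run the method of Lemma 5. Answer a query outside the box with a face of the box. Answer a query $L$ inside it with an estimate $\tilde g$ satisfying $\|\tilde g-\nabla V(L)\|_1\le\xi/(2B)$, and stop if $\tilde g=0$. If $V(L)>G^\circ+2\xi$, then every $L'\in\mathcal C$ satisfies

$$\langle\tilde g,L'-L\rangle\le V(L')-V(L)+\xi<0,$$

so the answer is a valid cut. Since $\mathcal C$ contains a ball of radius $r$, some query in the box must have $V(L)\le G^\circ+2\xi$.

Return the queried pair $(q,L)$ with the least estimated value. Its value is $G^\circ+O(\xi)$, so its distance to $z^\circ$ is $O(\sqrt{\xi/\mu})$. This is at most $\nu$ for a suitable $\xi$. There are $\tilde O(d)$ queries, and we take a union bound over their failures. The overhead $\tilde O(d^4)$ is within the claimed cost because $d\le n$. ∎

**Lemma 7.** *Fix $i,q,L,p,a$. Put $t_j=(r_{ij}(a)-p-q_j)^+$ and $e_l=(|a_l|-L_l)^+$, and let $a'$ be $a$ clipped to $[-L^+,L^+]$. Then $p'=\max_j(r_{ij}(a')-q_j)^+$ satisfies*

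$$p'\le|p|+\|t\|+2\|e\|_1,\qquad p'^2\le(1+5\eta)\Big(p^2+\frac{\|t\|^2+d\|e\|^2}\eta\Big).$$

*Proof.* We have $\|a-a'\|_1\le\|e\|_1$, so $r_{ij}(a')-q_j\le p+t_j+2\|e\|_1$. This gives the first bound. For the second, use $\|e\|_1\le\sqrt d\|e\|$ and apply Cauchy–Schwarz with the vector $(1,\sqrt\eta,2\sqrt\eta)$. ∎

**Lemma 8.** *If $U\ge F^*$, the minimizer $(q,L)$ of $G$ satisfies $E(q,L)\le F^*+13\eta U$.*

*Proof.* An optimal point of (3) has $\|L^*\|\le\|L^*\|_1\le F^*/\lambda$. Substituting it in (6) gives

$$G^\circ\le F^*+\kappa(F^*/\lambda)^2\le F^*+\eta U.$$

At the minimizer of $G$, let $(p_i,a_i)$ attain $\phi_i$, and let $t_i,e_i$ be the violation vectors of Lemma 7. Then

$$\phi_i=p_i^2+\frac{\|t_i\|^2+s^2\|e_i\|^2}{\eta}.$$

By Lemma 4, the equation $\nabla G=0$ reads

$$q_j=\frac1\eta\sum_it_{i,j}\ge0,\qquad \lambda+2\kappa L_l=\frac{2s^2}{\eta n}\sum_ie_{i,l}. \tag{12}$$

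If $L_l<0$, then $e_{i,l}\ge|L_l|$ for all $i$, and (12) gives $|L_l|\le\eta\lambda/(2s^2)$. Using $\lambda^2\le4U$ and $\lambda\le M$, we get

$$\lambda\sum_lL_l^-\le\frac{\eta d\lambda^2}{2s^2}=\frac\eta2\max\Big\{\lambda^2,\frac{\lambda U}M\Big\}\le2\eta U.$$

Consequently

$$S\triangleq\frac{\|q\|^2+\sum_i\phi_i}n+\lambda\sum_lL_l^+\le F^*+3\eta U\le2U. \tag{13}$$

*Case $s^2=d$.* Lemma 7 gives $\rho_i^2\le(1+5\eta)\phi_i$. Hence $E\le(1+5\eta)S\le F^*+13\eta U$.

*Case $s^2=d\lambda M/U$.* By (13), $L_l\le2U/\lambda$, so $2\kappa L_l\le4\eta\lambda\le\lambda$. Summing the second equation of (12) over $l$ yields

$$\frac1n\sum_i\|e_i\|_1\le\frac{\eta d\lambda}{s^2}=\frac{\eta U}M.$$

Put $b_i=|p_i|+\|t_i\|$. Cauchy–Schwarz gives $b_i^2\le(1+\eta)\phi_i$, and Lemma 7 gives $\rho_i\le b_i+2\|e_i\|_1$. Since $q\ge0$, the choice $a=0$ shows that $\rho_i\le M$. If $\rho_i>b_i$, then

$$\rho_i^2-b_i^2=(\rho_i+b_i)(\rho_i-b_i)\le4M\|e_i\|_1,$$

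and otherwise the same bound is immediate. Hence $E\le(1+\eta)S+4\eta U\le F^*+9\eta U$. ∎

We now combine the lemmas.

*Proof of Theorem 2.* By Lemma 3, we may assume that $\lambda<2\sigma$, and then some guess satisfies $F^*\le U\le2F^*$. Fix this guess.

By (11), $E$ has a polynomially bounded Lipschitz constant within distance $1$ of $z^\circ$. Lemmas 6 and 8, with a small enough inverse polynomial $\nu$, show that the computed pair satisfies

$$E(q,L)\le F^*+14\eta U.$$

The $i$th row problem of the rounding step has minimum at most $\rho_i(q,L)^2$. We solve it to error $\eta U$, so Lemma 7 gives $p_i^2\le(1+5\eta)(\rho_i^2+\eta U)$. The rounded point is feasible for (3) by construction. Its objective is at most

$$(1+5\eta)(F^*+15\eta U)\le(1+5\eta)(1+30\eta)F^*\le(1+40\eta)F^*=(1+\epsilon)F^*.$$

The returned point is no worse, and Proposition 1 transfers the bound to $F(\hat f)$.

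There are $\tilde O(1)$ guesses. Each costs one application of Lemma 6, another $n$ row problems, and $O(n^2d)$ operations to compute $p$. The fitted values cost $O(n^2d)$. All failure probabilities can be made inverse polynomial, so we choose them to sum to at most $\delta$. ∎

*Proof of Corollary 2.* The proof of Proposition 1 applies with $L$ fixed and the penalty removed. Call the optimum $F_L^*\le1$. Take $s^2=d$ and $R=\|q\|^2/n$, so that $\min_qG\le F_L^*$.

As in Lemma 6, the frozen iteration finds $q$ with $G\le F_L^*+\eta$ using $\tilde O(n/\sqrt\epsilon)$ row problems. Round it with $U=1$. By Lemma 7, the resulting objective is at most $(1+5\eta)(F_L^*+2\eta)\le F_L^*+\epsilon$. ∎

### A.4 Proof of Theorem 3 (Lower Bound)

A single orthogonal pair has little effect on the objective, but it forces a large residual at one of its two members. We use the fitted values to find a small set that meets every orthogonal pair, and then recurse.

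Let $\epsilon_0=10^{-4}$, $h=1/(30d^2)$ and $\lambda=\epsilon_0h/d$. Let $o_l$ be the negative of the $l$th standard basis vector. From an OV instance with $m\ge10^{12}d^5$, form the following dataset:

- $(h\alpha,1)$ for each $\alpha\in\mathcal A$;
- $(h(\mathbf 1-\beta),0)$ for each $\beta\in\mathcal B$;
- $\lceil m/d\rceil$ copies of $(o_l,0)$ for each $l\in[d]$.

Then $3m\le n\le4m$, assumption (2) holds, and $\lambda=1/(3\cdot10^5d^3)\ge3/\sqrt{2nd}$.

Call $\alpha$ *matched* if it is orthogonal to some $\beta\in\mathcal B$. Call a vector *flagged* if its data point has $|\hat y_i-y_i|>1/3$.

**Lemma 9.** *Suppose at most $\epsilon_0n$ vectors of $\mathcal A$ are matched, and the regression algorithm succeeds. Then at most $m/16$ vectors are flagged, and every orthogonal pair has a flagged member.*

*Proof.* Consider

$$f_0(x)=\max\Big\{0,\ \max_{\alpha\text{ unmatched}}\big(1+\langle\alpha,x/h-\alpha\rangle\big)\Big\}.$$

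At a point $h\alpha'$, its value lies in $[0,1]$ and equals $1$ if $\alpha'$ is unmatched. At $h(\mathbf 1-\beta)$, the piece of $\alpha$ has value $1-\langle\alpha,\beta\rangle\le0$. At $o_l$, that piece is at most $1-\|\alpha\|_1\le0$, since an unmatched vector is nonzero. Finally, $\|f_0\|\le d/h$. Thus $F^*\le2\epsilon_0$.

The function $f$ behind the algorithm's output therefore has $F(f)\le3\epsilon_0$. It follows that $\|f\|\le3d/h$ and $\sum_lf(o_l)^2\le12\epsilon_0d$, and hence $\sum_l|f(o_l)|\le d$. At a flagged point the residual of $f$ exceeds $1/4$. The number of flagged points is thus at most $48\epsilon_0n\le m/16$.

Now let $\langle\alpha,\beta\rangle=0$, and put $x=h\alpha$ and $x'=h(\mathbf 1-\beta)$. Then $t=x'-x$ lies in $\{0,h\}^d$, and $\tau=\|t\|_1\le dh\le1$. We have the convex combination

$$x-\tau x'=(1-\tau)x'+\sum_lt_lo_l.$$

Since $\|\tau x'\|_\infty\le dh^2$, convexity and the bound on $\|f\|$ give

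$$f(x)\le|f(x')|+h\sum_l|f(o_l)|+dh^2\|f\|\le|f(x')|+4d^2h=|f(x')|+\tfrac8{60}.$$

If neither point were flagged, we would have $f(x)\ge\frac{37}{60}$ and $|f(x')|\le\frac{23}{60}$, a contradiction. ∎

*Proof of Theorem 3.* Repeat vectors so that the initial list size $m_0$ is a power of four. Solve subproblems with $m<10^{12}d^5$ by brute force. For a larger subproblem, proceed as follows.

1. Sample $O(\log m_0)$ vectors of $\mathcal A$ and test each against all of $\mathcal B$. If more than $\epsilon_0n$ vectors are matched, this finds an orthogonal pair with probability at least $1-m_0^{-3}$.
2. Run the regression algorithm $O(\log m_0)$ times. Erase the flags of any run that flags more than $m/16$ vectors. Let $\mathcal S$ consist of the vectors flagged in at least a quarter of all runs, so that $|\mathcal S|\le m/4$.
3. Enlarge $\mathcal S\cap\mathcal A$ and $\mathcal S\cap\mathcal B$ to sublists of size $m/4$. Recurse on each of them against each quarter of the opposite list.

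In step 2, at least half of the runs succeed with probability at least $1-m_0^{-3}$. If at most $\epsilon_0n$ vectors are matched, Lemma 9 then shows that $\mathcal S$ meets every orthogonal pair. Every such pair survives in one of the eight subproblems.

We answer yes only on finding a pair. There are $O(m_0^{3/2})$ subproblems, so a union bound shows that the answer is correct with high probability. The running time satisfies

$$T(m)\le8T(m/4)+m^{2-c}\,\mathrm{poly}(d)\log m_0.$$

Since $\log_48=3/2\le2-c$, we obtain $T(m_0)\le m_0^{2-c}\,\mathrm{poly}(d,\log m_0)$. ∎
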